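# SHARP LIMITS OF CONVEX REGULARIZATION IN GAUSSIAN REGRESSION MODELS WITH LARGE COEFFICIENTS OF EQUAL MAGNITUDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_\infty$ regularization MASO was proposed for models with equal regressors' influence. We determine how far it can be improved by any convex penalty. We assume Gaussian errors, a design of full column rank, and $p$ coefficients of a large common magnitude, and we average the prediction risk over their signs. MASO then reduces the least-square risk asymptotically by at most a factor $2$. The largest factor attainable with designs of condition number at most $\kappa$, design-dependent convex penalties and arbitrary tuning is $(1+o(1))\log_4\kappa$, when $\kappa\to\infty$ and $\log\kappa=o(p)$. An explicit modification of MASO attains it on an explicit design. A sharp determinant threshold for randomly oriented factor designs is also obtained.

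*Mathematics Subject Classification.* 62J05, 62J07, 52A40.

*Key words and phrases.* linear regression, convex regularization, penalty functions, lower bounds, condition number.

## 1. Introduction

A penalty is useful when it reflects the structure of the regression coefficients. Dimovski and Stojkovska [6] considered models in which all regressors have about the same influence, and groups of them may be highly correlated. For these models they proposed the $L_\infty$ penalty, named MASO, and its combination with Ridge. They proved consistency of MASO, and in simulations with equal coefficients both methods improved on Ordinary Least Squares (OLS). We ask how large this improvement could be if the penalty were chosen in the best possible way.

We model equal influence by $\beta=bv$, where $b>0$ and $v\in\{-1,1\}^p$ is unknown. The errors are Gaussian and the design has full column rank. By the *gain* of an estimator we mean the prediction risk of OLS divided by the estimator's own prediction risk, averaged over $v$. A classical counting argument shows that, as $b\to\infty$, MASO, MASO-Ridge, Ridge, LASSO and Elastic Net gain at most a factor $2$. The $L_\infty$ ball is already the convex hull of the possible coefficient vectors, so one might expect the same limit for every convex penalty. This turns out to be false.

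The closest general lower bounds are those of Celentano and Montanari [3], for independent Gaussian designs and permutation-invariant convex penalties, and of Tan, Yang and Rush [14], for right-rotationally invariant designs with bounded spectrum and separable convex penalties. They give precise asymptotic bounds on the estimation error, also for $n<p$, but the penalty is not built from the realized design. The bounds of Bellec [1] allow general designs and data-driven tuning, and are expressed through the particular penalty. Penalties that use the design have been proposed for sparse models, [8], [13]. We know of no earlier sharp bound for equal influence that covers all such penalties.

We prove three results. Below, $s_1\ge\dots\ge s_p$ are the singular values of the design and $\sigma^2$ is the error variance.

- Theorem 1 bounds the risk of every convex penalty, under every tuning rule, in terms of the singular values. If $s_1/s_p\le\kappa$ and $bs_p/\sigma\ge36\log\kappa$, it limits the gain to $(1+o(1))\log_4\kappa$, as $\kappa\to\infty$ with $\log\kappa=o(p)$.
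- Theorem 2 gives a standardized design on which a weighted version of MASO attains this gain, simultaneously for all $b$ and all signs.
- Theorem 3 concerns randomly oriented designs in which all but $o(p)$ singular values equal $s_p$, and $\log(s_1/s_p)=o(p)$. For large $b$, and penalties that may depend on $b$, the threshold for an unbounded gain is $\prod_i(s_i/s_p)^{1/p}=4$.

Section 2 contains the model and two standard facts. The lower bound is proved in Section 3, and the examples that attain it are given in Section 4. Section 5 concludes.

## 2. Preliminaries

We consider the model $y=X\beta+\epsilon$ under the following assumption, which holds throughout.

**Assumption 1.** *The $n\times p$ matrix $X$ has rank $p$, $\epsilon\sim\mathcal N(0,\sigma^2I_n)$, and $\beta=bv$ with $b>0$ and $v\in V=\{-1,1\}^p$.*

The design is treated as fixed. Its condition number is $\kappa(X)=s_1/s_p$, and it is *standardized* if $X^TX/n$ has unit diagonal. We write $\|\cdot\|$ for the Euclidean norm, $d_H$ for the Hamming distance and $\log$ for the natural logarithm. The risk and the average risk are
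$$R(\hat\beta,\beta)=\sigma^{-2}E\|X(\hat\beta-\beta)\|^2,\qquad \bar R_b(\hat\beta)=2^{-p}\sum_{v\in V}R(\hat\beta,bv).$$
For OLS both equal $p$.

A *penalty* is a proper, lower semicontinuous, convex function $f:\mathbb R^p\to(-\infty,\infty]$. It may depend on $X$, $\sigma$ and $b$. Unless stated otherwise, it does not depend on $y$ or $v$. We call $\hat\beta$ *$f$-regularized* if, in every realization, it solves
$$\min_\phi\|y-X\phi\|^2\quad\text{subject to}\quad f(\phi)\le f(\hat\beta).$$
This covers the constraint $f\le t$ and the penalty term $\lambda f$, however $t$ or $\lambda$ is chosen. The choice may use cross-validation, or even the true $\beta$.

Rescaling reduces the model to $\sigma=s_p=1$, with $b$ replaced by $bs_p/\sigma$. Put $A=(X^TX)^{1/2}$. Then
$$A^{-1}X^Ty=A\beta+Z,\qquad Z\sim\mathcal N(0,I_p),$$
and $\|y-X\phi\|^2-\|A\beta+Z-A\phi\|^2$ does not depend on $\phi$. We call this the *reduced model*. With $u=A(\hat\beta-\beta)$, the risk is $E\|u\|^2$. The optimality condition for an $f$-regularized estimator reads
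$$\langle Z-u,\,A(\phi-\hat\beta)\rangle\le0\quad\text{whenever } f(\phi)\le f(\hat\beta).\tag{1}$$

Our upper bounds use the following known lemma, see [12].

**Lemma 1.** *Let $\hat\beta$ minimize $\frac12\|y-X\phi\|^2+f(\phi)$. If $X^Tr\in\partial f(\beta)$, then $\|X(\hat\beta-\beta)\|\le\|\epsilon-r\|$.*

*Proof.* With $u=X(\hat\beta-\beta)$ we have $X^T(\epsilon-u)\in\partial f(\hat\beta)$. Monotonicity of $\partial f$ gives $\langle\epsilon-u-r,u\rangle\ge0$, and the Cauchy–Schwarz inequality finishes the proof. □

The next fact serves only for comparison. Its counting step is a special case of the theorem of Klivans and Swartz [9]. The same constant $1/2$ appears in noiseless $L_\infty$ recovery, [10].

**Proposition 1.** *Fix $X$ and $\sigma$. Let $\hat\beta$ be $f$-regularized, where $f$ is invariant under sign changes of the coordinates and may depend on the data. Then $\liminf_{b\to\infty}\bar R_b(\hat\beta)\ge p/2$.*

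*Proof.* Work in the reduced model. Let $A_j$ be the columns of $A$, and let $\Pi_v$ be the projection onto the cone generated by the vectors $-v_jA_j$. If $\|u\|<b$, then $\operatorname{sgn}\hat\beta_j=v_j$ for all $j$. Applying (1) to $\hat\beta$ with its $j$th sign changed gives $v_j\langle Z-u,A_j\rangle\ge0$, so $Z-u$ lies in the polar cone. Hence always $\|u\|\ge\min\{b,\|\Pi_vZ\|\}$.

For $S\subseteq\{1,\dots,p\}$, let $Z_S$ be the orthogonal projection of $Z$ onto the span of $A_j$, $j\in S$. Almost surely there is exactly one $v$ for which $\Pi_vZ$ lies in the relative interior of the face indexed by $S$, and then $\Pi_vZ=Z_S$. Indeed, the coefficients of $Z_S$ determine $v_j$ for $j\in S$, and the sign of $\langle Z-Z_S,A_j\rangle$ determines $v_j$ for $j\notin S$. Thus $\sum_vE\|\Pi_vZ\|^2=\sum_S|S|=p2^{p-1}$, and monotone convergence applies. □

## 3. Lower bound for convex regularization

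We attach to every sign vector a convex set of possible residuals. If the risk is small, each set supports a random vector of large entropy. On the other hand, a slightly perturbed point of the set nearly identifies the sign vector. Comparing these two facts gives the bound.

### 3.1. Convex sets of residuals

We will use the estimate
$$E\big[\|Z\|^2;\ \|Z\|>3\sqrt p\,\big]=p\,P\{\chi^2_{p+2}>9p\}\le p\,2^{p/2+1}e^{-9p/4}\le1.\tag{2}$$

**Lemma 2.** *In the reduced model, fix $b$ and a penalty $f$. There is a total order $\prec$ on $V$ such that the sets*
$$P_v=\{r\in\mathbb R^p:\ \langle r,A(w-v)\rangle\le36p/b\ \text{ for all } w\prec v\}$$
*satisfy $E\operatorname{dist}^2(Z,P_v)\le R(\hat\beta,bv)+1$ for every $v$ and every $f$-regularized $\hat\beta$.*

*Proof.* Let $\phi_w$ minimize $f$ on the ellipsoid $\|A(\phi-bw)\|\le3\sqrt p$. The minimum may be $+\infty$. Order $V$ so that $f(\phi_w)$ is nondecreasing.

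Let $\beta=bv$ and $\|Z\|\le3\sqrt p$. By (2), it is enough to show that $\|u\|\ge\operatorname{dist}(Z,P_v)$. This is clear if $\|u\|>3\sqrt p$, because $0\in P_v$. Otherwise $f(\hat\beta)\ge f(\phi_v)\ge f(\phi_w)$ for all $w\prec v$. Put $u_w=A(\phi_w-bw)$. Then (1) gives
$$b\langle Z-u,A(w-v)\rangle\le\langle Z-u,u-u_w\rangle\le36p.$$
So $Z-u\in P_v$, as required. □

Let $h$ denote differential entropy. The projection of $Z$ onto a convex set can be singular in many more directions than its mean squared distance suggests. We repair this by mixing the projection with a smoothed version of itself.

**Lemma 3.** *Let $P\subseteq\mathbb R^p$ be closed and convex with $0\in P$, let $\delta=E\operatorname{dist}^2(Z,P)$, and let $0<\eta\le1/8$. Let $T$ be symmetric with eigenvalues $0<t_1\le\dots\le t_p\le1$. Let $\Psi$ interpolate $\Psi(k)=\sum_{i\le k}\log(1/t_i)$ linearly on $[0,p]$ and be constant after $p$. Then there is a map $F:\mathbb R^p\to P$ such that $\|F(z)\|\le\max\{\|z\|,\sqrt p\}$, $E\|F(Z)\|^2\le p$, and*
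$$h(F(Z)+TZ)\ge h(Z)-2\eta p-5\sqrt{p\delta}\,\log\frac1\eta-\Psi\Big(\frac{\delta}{(1-\eta)^2}\Big).$$

*Proof.* Let $\Pi$ be the projection onto $P$. Let $Qg(z)=Eg\big((z+Z')/\sqrt2\big)$, where $Z'\sim\mathcal N(0,I_p)$. Define
$$F=(1-\eta)\Pi+\eta\,Q\Pi.$$
By convexity, $F$ takes values in $P$. The two norm bounds follow from $\|\Pi(z)\|\le\|z\|$ and Jensen's inequality.

Both $\Pi$ and $g(z)=z-\Pi(z)$ are Lipschitz gradients of convex functions. Hence the Jacobian $K$ of $g$ is almost everywhere symmetric, with eigenvalues in $[0,1]$. The map $F(z)+Tz$ is Lipschitz and strongly monotone, so it is bi-Lipschitz. Its Jacobian is
$$J=(1-\eta)(I-K)+\frac{\eta}{\sqrt2}(I-QK)+T,\tag{3}$$
and a change of variables gives $h(F(Z)+TZ)=h(Z)+E\log\det J$.

Gaussian integration by parts yields
$$E\operatorname{tr}K=E\langle Z,g(Z)\rangle\le\sqrt{p\delta}.\tag{4}$$
Let $g=\sum_{l\ge0}g_l$ be the Hermite expansion of $g$. The Jacobian of $g_l$ has Hermite order $l-1$ and mean squared Frobenius norm $lE\|g_l\|^2$. The operator $Q$ multiplies it by $2^{-(l-1)/2}$. Therefore
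$$E\|QK\|_F^2=\sum_{l\ge1}l\,2^{1-l}E\|g_l\|^2\le\delta.\tag{5}$$

Let $\alpha_i$ and $\gamma_i$ be the eigenvalues of $K$ and $QK$ in decreasing order, and let $\nu_i$ be those of $J$ in increasing order. All three terms in (3) are nonnegative definite, so
$$\nu_i\ge\max\Big\{(1-\eta)(1-\alpha_i),\ \frac{\eta(1-\gamma_i)}{\sqrt2},\ t_i\Big\}.$$
Let $M$ be the number of indices with $\gamma_i>1-\eta$. By (5), $EM\le\delta/(1-\eta)^2$. There are three cases:

- if $i\le M$, then $-\log\nu_i\le\log(1/t_i)$;
- if $i>M$ and $\alpha_i\le1/2$, then $-\log\nu_i\le2\eta+2\alpha_i$;
- if $i>M$ and $\alpha_i>1/2$, then $-\log\nu_i\le\log(\sqrt2/\eta^2)\le5\alpha_i\log(1/\eta)$.

Summing over $i$, we get
$$-\log\det J\le\Psi(M)+2\eta p+5\log(1/\eta)\operatorname{tr}K.$$
The function $\Psi$ is concave and nondecreasing, so Jensen's inequality and (4) complete the proof. □

### 3.2. The spectral inequality

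Let $\Lambda$ interpolate
$$\Lambda(k)=\sum_{i\le k}\log(s_i/s_p)$$
linearly on $[0,p]$ and be constant after $p$.

**Theorem 1.** *Let $0<\eta\le1/8$ and $bs_p/\sigma\ge36/\eta^2$. For every penalty $f$ and every $f$-regularized $\hat\beta$, the number $D=\bar R_b(\hat\beta)+1$ satisfies*
$$\Lambda\Big(\frac{D}{(1-\eta)^2}\Big)+2\log\kappa(X)\ \ge\ p\log4-22\big(\eta p+\sqrt{pD}\big)\log\frac1\eta.\tag{6}$$

*Proof.* Work in the reduced model, and write $\kappa=\kappa(X)=s_1$. Apply Lemma 3 to each set $P_v$ of Lemma 2, with $T=\eta^{3/2}A^{-1/2}$, and call the resulting maps $F_v$. For this $T$,
$$\Psi(x)\le\tfrac12\Lambda(x)+\tfrac32x\log(1/\eta).$$
Define
$$Y(v,z)=F_v(z)+Tz+\eta v+\eta A^{-1}v.$$
Let $\mathbf v$ be uniform on $V$ and independent of $Z$, and put $\mathbf Y=Y(\mathbf v,Z)$. We estimate both terms of the identity
$$p\log2=I(\mathbf v;\mathbf Y)+H(\mathbf v\mid\mathbf Y),\tag{7}$$
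where $I$ is mutual information and $H$ is Shannon entropy, [5].

*The mutual information.* Since $A^{-1}$ is a contraction, $E\|\mathbf Y\|^2\le(1+3\eta)^2p$. The Gaussian law maximizes entropy for a given second moment, so $h(\mathbf Y)\le h(Z)+3\eta p$.

The average $\bar\delta$ of the numbers $E\operatorname{dist}^2(Z,P_v)$ is at most $D$ by Lemma 2, and at most $p$ because $0\in P_v$. In particular, $\frac32\bar\delta/(1-\eta)^2\le2\sqrt{pD}$. We average the inequality of Lemma 3 over $v$, using concavity of $\Psi$ and of the square root, and obtain
$$I(\mathbf v;\mathbf Y)=h(\mathbf Y)-h(\mathbf Y\mid\mathbf v)\le\frac12\Lambda\Big(\frac D{(1-\eta)^2}\Big)+5\eta p+7\sqrt{pD}\log\frac1\eta.\tag{8}$$

*The conditional entropy.* For $a\in\mathbb R^p$, consider the list
$$\mathcal S(a)=\{v\in V:\ a=Y(v,z)\text{ for some }\|z\|\le3\sqrt p\}$$
and the function
$$G(w)=\langle a,Aw\rangle-\frac\eta2\,w^TAw .$$
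Suppose that the list is not empty. Then $\|a\|\le3.5\sqrt p$, so $|G|\le4\kappa p$ on $V$.

Let $w\prec v$ be two members of the list. Write $a=Y(v,z)$ with $\|z\|\le3\sqrt p$, and put $d=v-w$. Since $v^TAv-w^TAw=2\langle v,Ad\rangle-d^TAd$, we have
$$G(v)-G(w)=\langle F_v(z),Ad\rangle+\eta\langle v,d\rangle+\Big(\eta^{3/2}\langle z,A^{1/2}d\rangle+\frac\eta2\|A^{1/2}d\|^2\Big).$$
The first term is at least $-36p/b\ge-\eta^2p$, because $F_v(z)\in P_v$. The second equals $2\eta\,d_H(v,w)$. The third is at least $-\eta^2\|z\|^2/2\ge-9\eta^2p/2$, by completing the square. Hence
$$G(v)-G(w)\ge2\eta\,d_H(v,w)-\tfrac{11}2\eta^2p.$$

It follows that two members of the list whose values of $G$ differ by at most $\eta^2p/2$ are at Hamming distance at most $3\eta p$. The interval $[-4\kappa p,4\kappa p]$ is covered by at most $17\kappa/\eta^2$ intervals of length $\eta^2p/2$. A Hamming ball of radius $3\eta p$ has at most $(e/(3\eta))^{3\eta p}\le\eta^{-3\eta p}$ points. Thus
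$$|\mathcal S(a)|\le17\kappa\,\eta^{-2-3\eta p}.$$

We have $\mathbf v\in\mathcal S(\mathbf Y)$ unless $\|Z\|>3\sqrt p$, and by (2) this event has probability at most $1/(9p)$. Conditioning on its indicator gives
$$H(\mathbf v\mid\mathbf Y)\le\tfrac{10}9\log2+\log\big(17\kappa\,\eta^{-2-3\eta p}\big)\le\log\kappa+(4+3\eta p)\log\frac1\eta.\tag{9}$$

Substitute (8) and (9) into (7), use $1\le\sqrt{pD}$ and $5\le3\log(1/\eta)$, and multiply by $2$. This gives (6). □

Note that the term $\eta v$ is what allows a perturbation $T$ of size $A^{-1/2}$ rather than $A^{-1}$, and so it is responsible for the constant $\log4$. Adding a point to its normal vector is the idea behind Minty's parametrization [11] and the polytope approximations of Dudley [7] and of Bronshtein and Ivanov [2].

**Corollary 1.** *Let $\kappa\ge e^{64}$, $\kappa(X)\le\kappa$ and $bs_p/\sigma\ge36\log\kappa$. Then, for every penalty $f$ and every $f$-regularized $\hat\beta$,*
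$$\bar R_b(\hat\beta)\ge\frac{p}{\log_4\kappa}\Big(1-\frac{20\log\log\kappa}{\sqrt{\log\kappa}}\Big)-3.$$

*Proof.* Take $\eta=(\log\kappa)^{-1/2}$. We may assume that $D\le p/\log_4\kappa$, and then $\sqrt{pD}\le1.2\,\eta p$. Since $\Lambda(x)\le x\log\kappa$, inequality (6) gives
$$(D+2)\log\kappa\ge(1-\eta)^2p\big(\log4-49\eta\log(1/\eta)\big)\ge p\log4\,\big(1-40\eta\log(1/\eta)\big).$$
This is the claim. □

Note that in the asymptotic setting of [6], where $\beta$ is fixed and $X^TX/n$ has a nonsingular limit, $s_p$ grows like $\sqrt n$. The conditions on $b$ then hold for all large $n$.

## 4. Examples that attain the bound

For $\tau>0$, let $Z^\tau$ be the vector $Z$ with each coordinate clipped to $[-\tau,\tau]$. With $\varphi$ the standard normal density,
$$E\|Z-Z^\tau\|^2=2p\int_0^\infty t^2\varphi(t+\tau)\,dt\le p\,e^{-\tau^2/2}\le p/\tau^2.\tag{10}$$

### 4.1. Weighted MASO regularization

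We rescale each vertex of the MASO cube so that it produces a fitted vector of unit length. The convex hull of the points $w/\|Xw\|$, $w\in V$, is the unit ball of the norm
$$N_X(\phi)=\min\Big\{\sum_{w\in V}c_w\|Xw\|:\ \phi=\sum_{w\in V}c_ww,\ c_w\ge0\Big\}.$$
This is an atomic norm in the sense of [4], and weighting by fitted length is used for the group LASSO in [13]. For orthogonal columns, $N_X$ is a multiple of the MASO penalty. We define
$$\hat\beta^{wm}=\arg\min_\phi\Big\{\tfrac12\|y-X\phi\|^2+\lambda N_X(\phi)\Big\}.$$

**Example 1.** Fix an integer $m\ge3$. For $j=1,\dots,m$, put
$$a_j=\frac1{2(m+1)}\Big(\frac{m-1}{2m}\Big)^{j-1},\qquad \zeta_j=\sqrt{1-a_j^2}+\mathrm i\,a_j\in\mathbb C=\mathbb R^2.$$
Divide the $p$ predictors into clusters of size $2m^2+1$. Each cluster consists of one *anchor* and $m$ *blocks* of size $2m$. The last cluster may be smaller. It still has an anchor, and at most one of its blocks is incomplete.

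Let $B$ be the following block diagonal matrix. Each anchor contributes the $1\times1$ matrix $(1)$. Each block contributes the $2\times2m$ matrix with columns $\zeta_1,\dots,\zeta_m,\mathrm i\zeta_1,\dots,\mathrm i\zeta_m$, or its first columns if the block is incomplete. Then $B$ has unit columns and
$$k\le\frac pm+\frac p{2m^2}+3$$
rows. Put
$$\Delta=\frac{2^{-m}}{e(m+1)^2},\qquad L=\frac{24m^7}{\Delta^2}.$$
For any $n\ge p$, let $X$ be an $n\times p$ matrix with
$$\frac1nX^TX=\frac{I+L^2B^TB}{1+L^2}.$$
This design is standardized, and each full block consists of two groups of highly correlated predictors.

**Lemma 4.** *For $v,w\in V$, let $d^*(v,w)=\min\{d_H(v,w),d_H(-v,w)\}$. Then*
$$\min_{\rho\in\mathbb R}\|B(w-\rho v)\|^2\ge\frac{\Delta^2}{3m^4}\,d^*(v,w).$$

*Proof.* Let $c_1,\dots,c_m$ be complex numbers, not all zero, with real and imaginary parts in $\{0,\pm1\}$. We first show that
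$$\Big|\sum_jc_j\zeta_j\Big|\ge\Delta.\tag{11}$$
Write $\zeta_j=1+\mathrm ia_j-a_j'$, where $0\le a_j'\le a_j^2$. We estimate the sum in the norm $\max\{|\mathrm{Re}|,|\mathrm{Im}|\}$, in which each nonzero $c_j$ has norm $1$. If $\sum c_j\ne0$, the norm of the sum is at least $1-\sum(a_j+a_j^2)\ge1/2$. Otherwise, let $j$ be the first index with $c_j\ne0$. The norm is then at least
$$a_j-\sum_{l>j}a_l-\sum_{l\ge j}a_l^2\ge a_j\Big(1-\frac{m-1}{m+1}-2a_1\Big)=\frac{a_j}{m+1}\ge\Delta,$$
where the last step uses $(1-1/m)^{m-1}\ge1/e$. This proves (11).

Replacing $v$ by $-v$ if necessary, assume $\rho\ge0$. Consider a cluster on which $w\ne v$. If the two vectors differ at the anchor, the cluster contributes at least $1$ to $\|B(w-\rho v)\|^2$. Otherwise the anchor contributes $(1-\rho)^2$, and the vectors differ on some block. Let $B_0$ consist of the two rows of that block. By (11),
$$2\Delta\le\|B_0(w-v)\|\le\|B_0(w-\rho v)\|+2m|1-\rho|.$$
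By the Cauchy–Schwarz inequality, the cluster contributes at least $4\Delta^2/(1+4m^2)$ in either case. There are at least $d_H(v,w)/(2m^2+1)$ such clusters, and $(1+4m^2)(2m^2+1)\le12m^4$. □

**Theorem 2.** *The design of Example 1 has $\kappa(X)\le600\,m^{12}4^m$. With $\lambda=\sigma\sqrt p/m$,*
$$R(\hat\beta^{wm},bv)\le\frac pm+\frac{3p}{m^2}+4\qquad\text{for all } b>0 \text{ and all } v\in V.$$

*Proof.* The risk depends on $X$ only through $X^TX$, and rescaling $X$ or $\sigma$ only rescales $b$. We may therefore take $\sigma=1$ and
$$X=\begin{pmatrix}I_p\\ LB\end{pmatrix},\qquad\epsilon=\begin{pmatrix}Z\\ Z'\end{pmatrix}\sim\mathcal N(0,I_{p+k}).$$
Then $s_p\ge1$ and $s_1^2\le1+2mL^2\le m^2L^2$. Hence $\kappa(X)\le mL\le600\,m^{12}4^m$.

Fix $v$ and put $\omega=Xv/\|Xv\|$. For $w\in V$ we have $\|Xw\|\le mL\sqrt p$, so Lemma 4 gives
$$\|Xw\|-\langle\omega,Xw\rangle\ge\frac{\|Xw\|^2-\langle\omega,Xw\rangle^2}{2\|Xw\|}=\frac{\min_\rho\|X(w-\rho v)\|^2}{2\|Xw\|}\ge\frac{L\Delta^2d^*(v,w)}{6m^5\sqrt p}=\frac{4m}\lambda\,d^*(v,w).\tag{12}$$

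Let $\xi=Z^m-\langle Z^m,v\rangle v/p$. Then $\langle\xi,v\rangle=0$ and $\max_j|\xi_j|\le2m$. It follows that
$$\langle\xi,w\rangle=\langle\xi,w\pm v\rangle\le4m\,d^*(v,w).$$
Put $r=(\xi,0)+\lambda\omega$. By (12),
$$\langle X^Tr,w\rangle=\langle\xi,w\rangle+\lambda\langle\omega,Xw\rangle\le\lambda\|Xw\|\qquad(w\in V),$$
with equality for $w=v$. Hence $\langle X^Tr,\phi\rangle\le\lambda N_X(\phi)$ for all $\phi$, with equality at $\phi=bv$. This means that $X^Tr\in\partial(\lambda N_X)(bv)$.

The vector $Z-\xi$ has mean zero. It is the sum of the projection of $Z$ onto $v$ and the projection of $Z-Z^m$ onto $v^\perp$. Lemma 1 and (10) now give
$$R(\hat\beta^{wm},bv)\le E\|Z-\xi\|^2+k+\lambda^2\le1+\frac p{m^2}+k+\frac p{m^2}.$$
The bound on $k$ proves the theorem. □

**Corollary 2.** *Let $n\ge p$. Let $R^*(p,\kappa)$ be the infimum of $\sup_b\bar R_b(\hat\beta)$ over all $n\times p$ designs with $\kappa(X)\le\kappa$, all penalties $f$ and all $f$-regularized $\hat\beta$. If $\kappa\to\infty$ and $\log\kappa=o(p)$, then*
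$$R^*(p,\kappa)=(1+o(1))\,\frac p{\log_4\kappa}.$$
*The same holds if the design must be standardized, the penalty must be a norm with deterministic tuning independent of $b$, and the average over signs is replaced by the maximum.*

*Proof.* The lower bound is Corollary 1. For the upper bound, apply Theorem 2 with the largest $m$ for which $600\,m^{12}4^m\le\kappa$. This $m$ equals $\log_4\kappa-O(\log\log\kappa)$. □

### 4.2. Randomly oriented factor designs

The constant $4$ does not depend on the arithmetic structure of Example 1. It is also the threshold for generic factor designs, whose factors may have unequal strengths.

**Example 2.** Let $p\to\infty$ and $1\le k=o(p)$. Fix singular values with $s_{k+1}=\dots=s_p$. Let the matrix of right singular vectors of $X$ be uniformly distributed on the orthogonal group and independent of $\epsilon$. Risks are computed conditionally on $X$.

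**Theorem 3.** *For a sequence of designs with $p\to\infty$, put $\Gamma=\prod_{i=1}^p(s_i/s_p)^{1/p}$.*

*(i) Suppose that $\limsup\Gamma<4$ and $\log\kappa(X)=o(p)$. Then there are $c,b_0>0$ such that, for all large $p$ and $bs_p/\sigma\ge b_0$, every penalty $f$ and every $f$-regularized $\hat\beta$ give $\bar R_b(\hat\beta)\ge cp$.*

*(ii) Suppose that the designs are as in Example 2 and $\liminf\Gamma>4$. Then, with probability tending to one, for every $b>0$ there is a penalty, depending on $X$, $\sigma$ and $b$, whose penalized estimator has $\bar R_b\le(1+o(1))k=o(p)$.*

*Proof.* (i) Since $\Lambda\le p\log\Gamma$, the left side of (6) is at most $p(\log4-2c_0)$ for some $c_0>0$ and all large $p$. Fix $\eta\le1/8$ with $22\eta\log(1/\eta)\le c_0$, and put $b_0=36/\eta^2$. Then (6) gives $22\sqrt{D/p}\,\log(1/\eta)\ge c_0$, which proves the claim.

(ii) Work in the reduced model and put $\eta=k/p$. Let $f$ be the largest convex function on $[-b,b]^p$ with $f(bw)=\eta b\,w^TAw$ for $w\in V$, and let $f=+\infty$ outside the cube. We use the estimator of Lemma 1. A vector $2\eta Av+\xi$ belongs to $\partial f(bv)$ as soon as the subgradient inequality holds at the vertices, that is, when
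$$\langle\xi,d\rangle\le\eta\,d^TAd\qquad\text{for all } d=w-v,\ w\in V.\tag{13}$$

Call $v$ *good* if $d^TAd\ge\eta^{-2}\|d\|^2$ for all these $d$. Since $\sum_j|d_j|=\|d\|^2/2$, for a good $v$ the vector $\xi=Z^{1/\eta}$ satisfies (13). Apply Lemma 1 with $r=2\eta v+A^{-1}\xi$, so that
$$Z-r=(I-A^{-1})Z+A^{-1}(Z-\xi)-2\eta v.$$
The matrix $I-A^{-1}$ is a contraction of rank at most $k$. By (10), the risk at $bv$ is at most $(\sqrt k+3\eta\sqrt p)^2=(1+o(1))k$. For any other $v$, the choice $\xi=0$ bounds the risk by $(1+4\eta^2)p$.

It remains to show that almost all $v$ are good. For fixed $d\ne0$, the coordinates of $d/\|d\|$ in the eigenbasis of $A$ form a uniform unit vector $\theta$. For a positive definite matrix $W$, computing the volume of an ellipsoid in polar coordinates gives $E(\theta^TW\theta)^{-p/2}=(\det W)^{-1/2}$. Take $W=\operatorname{diag}(1+\eta^3s_i)$, for which $\det W\ge\eta^{3k}\Gamma^p$. Markov's inequality yields
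$$P\{d^TAd<\eta^{-2}\|d\|^2\}=P\{\theta^TW\theta<1+\eta\}\le(1+\eta)^{p/2}\eta^{-3k/2}\Gamma^{-p/2}=e^{o(p)}\Gamma^{-p/2}.$$
By a union bound over $w$, a given $v$ fails to be good with probability at most $e^{o(p)}(4/\Gamma)^{p/2}$. This is at most $e^{-2c_1p}$ for some $c_1>0$ and all large $p$. Hence, with probability at least $1-e^{-c_1p}$, the fraction of such $v$ is at most $e^{-c_1p}$. This event does not depend on $b$, and on it these $v$ contribute $o(1)$ to $\bar R_b$. □

## 5. Conclusions

For Gaussian errors and large coefficients of equal magnitude and unknown signs, MASO can asymptotically at most halve the average risk of OLS. A convex penalty adapted to the design can gain an unbounded factor. For a large gain $m=o(p)$, a condition number $4^{(1+o(1))m}$ is necessary, and on suitable standardized designs it is sufficient. The obstacle is convexity itself, since the risk of exhaustive search over the vectors $bv$ tends to zero as $b\to\infty$.

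The lower-order terms have not been optimized, and the explicit bounds are informative only for very large $\kappa$. We make no claim about the cost of computing the two penalties of Section 4. The exact best gain at a fixed moderate condition number, and the exact risk below the threshold of Theorem 3, remain open.
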